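\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathcal{T}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\pa}{par}

\begin{document}

\begin{frontmatter}

\title{Solving Every Zero-Sum Extensive-Form Game\\ in Polynomial Time and Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algorithms for solving extensive-form games (EFGs) usually run out of memory before they run out of time. Abstraction, pruning and decomposition save memory in games with suitable structure, but in the worst case they store a number for each of the $n$ free parameters of a strategy profile. We show that no structure is needed. For every fixed $\eps>0$, a deterministic polynomial-time algorithm with read-only access to the game outputs an $\eps$-Nash equilibrium of any two-player zero-sum perfect-recall EFG using $O(n(\log\log n)^2/\log n)$ bits of memory, plus a term polylogarithmic in the size of the game. With a bounded number of actions, this is a vanishing fraction of one bit per information set, and less than is needed to write the equilibrium down. More generally, the memory can be reduced to about $n/\lambda$ bits at the price of a factor $(\lambda/\eps)^{O(\lambda/\eps)}$ in the running time, whatever the game. We also show that no method that holds its strategy in an abstraction can give such a guarantee, and that making the time factor polynomial would resolve an open problem about directed reachability.
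\end{abstract}

\end{frontmatter}

\section{Introduction}

Extensive-form games (EFGs) describe sequential interactions with chance events and private information. Two-player zero-sum EFGs with perfect recall can be solved in polynomial time \cite{vonstengel}, and in practice they are solved by iterative methods such as counterfactual regret minimization (CFR) \cite{cfr}. These methods can generate the game tree as they traverse it, but they keep a table with an entry for every action in every information set. The size of this table was a central obstacle in solving limit Texas hold'em \cite{bowling}.

\v{C}erm\'{a}k, Lis\'{y} and Bo\v{s}ansk\'{y} \cite{source} isolated the underlying problem: if we can afford to traverse the whole tree repeatedly, how little memory does a domain-independent solver need? Their algorithms refine an imperfect-recall abstraction until it supports an approximate equilibrium. In experiments, the abstractions are small, and their relative size falls as the games grow. There is no guarantee, however, that the refinement stops before it has rebuilt the entire game.

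The other main approach is to recompute parts of the strategy instead of storing them. CFR-D \cite{cfrd} does so in games that split into small subgames along publicly observed events. It saves nothing when there are no such events, and \cite{source} lists the extension of the related online methods beyond poker-like games as an open problem. To our knowledge, it was not known whether every game can be solved in polynomial time with less than one bit of memory per parameter of the strategy.

\subsection{Our Contribution}

We show that it can. Let $N$ be the length in bits of the description of the game, and let
\[
n=\sum_{I\in\mathcal I}\big(|\mathcal A(I)|-1\big)
\]
be the number of free parameters of a strategy profile. Utilities lie in $[0,1]$, logarithms are binary, and we assume $n\ge16$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a two-player zero-sum EFG with perfect recall, an accuracy $\eps\in(0,\frac12]$ and an integer $\lambda\ge2$, outputs two behavioral strategies whose exploitabilities sum to at most $\eps$. It runs in time $(\lambda/\eps)^{O(\lambda/\eps)}N^{O(1)}$ and uses
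\[
O\!\left(\frac n\lambda\,\log\frac{\lambda\log n}{\eps}\;+\;\frac{\lambda^2}{\eps}\,\log^2\frac{\lambda N}{\eps}\right)
\]
bits of memory. All hidden constants are absolute.
\end{theorem}

The choice $\lambda=\lfloor\eps\log n/\log\log n\rfloor$ makes the first factor in the running time $n^{O(1)}$.

\begin{corollary}\label{cor:poly}
If $2\log\log n/\log n\le\eps\le\frac12$, an $\eps$-Nash equilibrium can be computed in time $N^{O(1)}$ with
\[
O\!\left(\frac{n(\log\log n)^2}{\eps\log n}+\log^4N\right)
\]
bits of memory.
\end{corollary}

Other values of $\lambda$ give other points of the trade-off. For fixed $\eps$, any polylogarithmic saving is available in quasi-polynomial time. For $0<\alpha\le\frac13$, memory $O(n^{1-\alpha}\log^2N)$ is available in time $2^{O(n^\alpha\log n)}N^{O(1)}$.

\paragraph{Domain independent}
The theorem makes no assumption on the depth of the game, the number of actions, the size of information sets, the presence of public events or the support of an equilibrium. The trend observed in \cite{source}, that relative memory requirements fall as games grow, can therefore be guaranteed for all games.

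\paragraph{All memory is counted}
The bounds are in bits and include every auxiliary structure. The equilibrium is written to a write-only output, and any one of its probabilities can be recomputed within the same bounds. Some recomputation is unavoidable: an abstraction together with its information set map needs $\Omega(n)$ bits in the worst case (Proposition~\ref{prop:explicit}).

\paragraph{Limitations}
The result is theoretical, and the time factor is too large for practical use. In polynomial time we get below $n$ bits only by an almost logarithmic factor. We do not prove that this is optimal. We do show that a polynomial dependence on $\lambda/\eps$ would give a polynomial-time algorithm for directed reachability with polynomially sublinear memory, which is not known to exist (Proposition~\ref{prop:reach}).

\subsection{Outline of the Proposed Algorithm}

Instead of decomposing the game tree, we decompose the decision structure of each player separately. We rewrite it so that a \emph{trunk} of $O(n/\lambda)$ decisions comes first and the remaining decisions form trees with fewer than $\lambda$ nodes. Only the trunk is stored.

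Once both trunk strategies are fixed, what remains is a \emph{residual game}. It does not split into subgames, since a small tree of one player can interact with any number of trees of the other. The key fact is that it can nevertheless be solved in $O(\lambda/\eps)$ iterations, independently of $n$. So few iterations need not be stored. We recompute them recursively, one block of coordinates at a time.

Regret minimization on the trunk needs about $\log n$ bits per stored number, which would cancel the saving. We therefore use the decomposition twice. A very small outer trunk is stored with high precision. The inner trunk then needs only polylogarithmically many iterations, and correspondingly short numbers.

\subsection{Related Work on Memory-Efficient Solving}

Abstractions with bounded loss \cite{gilpin,lanctot,kroer,source}, double oracle methods \cite{doefg} and pruning \cite{pruning} save an amount of memory that depends on the game. CFR-BR \cite{cfrbr} avoids the table of one player but keeps that of the other. Recent parallel versions of CFR also use linear space \cite{kim}.

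The closest work is CFR-D \cite{cfrd}; see \cite{kovarik} for a general treatment. From it we take the scheme of running regret minimization on a trunk and supplying best-response values from a solution of the rest of the game. CFR-D holds one subgame in memory at a time. In our setting the rest of the game may be a single subgame of size $\Theta(n)$, and it is never held in memory.

Polylogarithmic memory is known to suffice at constant accuracy for special classes: matrix games \cite{liptonyoung}, one-round games with private signals \cite{feigekilian}, and games in which one player finishes before the other starts \cite{gutoskiwu}. For all EFGs it would imply $\mathrm{EXP}=\mathrm{PSPACE}$, by the characterization of EXP through refereed games \cite{feigekilian}. General simulations of time by space \cite{hpv,williams} measure their saving against the running time of an algorithm, not against its memory, and they are not known to preserve polynomial time.

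We use several known tools. The partition of a tree is the one used in parallel tree contraction \cite{gmt}, and the rewriting of its parts follows Brent's restructuring of formulas \cite{brent}. The residual games are solved by the extragradient method \cite{korpelevich,nemirovski} with diagonal weights as in \cite{pock}. Recomputation by blocks is modeled on the reachability algorithm of Barnes, Buss, Ruzzo and Schieber \cite{bbrs}.

\section{Extensive-Form Games}

An EFG $G$ is a finite tree whose inner nodes belong to player 1, player 2 or chance. The nodes of each player are partitioned into information sets, and $\mathcal A(I)$ is the set of actions at the information set $I\in\mathcal I$. We assume perfect recall: all nodes of an information set are reached by the same sequence of the acting player's own information sets and actions. A leaf $z$ has a utility $u(z)\in[0,1]$, and $\mathcal C(z)$ is the product of the chance probabilities on the path to $z$. Player 1 maximizes the expected utility $u$ and player 2 minimizes it. The \emph{gap} of a profile of behavioral strategies is
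\[
\gap(b_1,b_2)=\max_{b_1'}u(b_1',b_2)-\min_{b_2'}u(b_1,b_2').
\]
It equals the sum of the two exploitabilities. A profile with gap at most $\eps$ is an $\eps$-Nash equilibrium.

\subsection{Model of Computation}

The input lists the nodes of $G$ with their parents, actions, information sets, and rational probabilities and utilities. It is read-only, so each access can also be served by a traversal of a tree generated on the fly. The output is write-only. Memory is the number of bits of working storage.

We put $\ell=\log(\lambda N/\eps)$. A \emph{word} is an integer or a dyadic rational with $O(\ell)$ bits. A computation is \emph{light} if it uses $O(1)$ words and time polynomial in $\lambda N/\eps$. It may read arrays stored elsewhere. A composition of a constant number of light computations is light, because intermediate results can be recomputed whenever they are needed.

\subsection{Strategies in Binary Sequence Form}

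A \emph{decision forest} $F$ is a finite set of nodes. Each node $I$ has two \emph{sequences} $I0$ and $I1$, and there is also an empty sequence $\emptyset$. Each node has a parent sequence $\pa(I)$, and the parent relation is acyclic. A node with parent $\emptyset$ is a root. A root and its descendants form a \emph{tree} of $F$. The set of \emph{plans} is
\[
X(F)=\{x\ge0:\ x(\emptyset)=1,\ \ x(I0)+x(I1)=x(\pa(I))\text{ for all }I\}.
\]
It is the convex hull of its $0/1$ vectors, the pure plans. A behavioral strategy gives the probability $b(I)$ of action $1$ at each node. Its plan is defined by $x(I1)=b(I)\,x(\pa(I))$, and every plan arises in this way.

\begin{definition}
A \emph{forest game} is a triple $\Gamma=(F_1,F_2,M)$. Here $M$ is a nonnegative matrix indexed by the sequences of $F_1$ and $F_2$, and $x^\top My\le1$ for all $x\in X(F_1)$, $y\in X(F_2)$. The game has \emph{size} $n$ if the forests together have at most $n$ nodes. It has \emph{order} $\Lambda\ge1$ if every tree has at most $\Lambda$ nodes. We write
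\[
\gap(x,y)=\max_{x'\in X(F_1)}x'^\top My-\min_{y'\in X(F_2)}x^\top My'.
\]
\end{definition}

Forest games are never stored. Each one below has words as matrix entries and is given by a light computation that returns a parent or an entry. A \emph{$\delta$-solver} is a deterministic procedure that associates with a forest game one pair of plans with gap at most $\delta$. Given a sequence, it returns the corresponding coordinate of that pair exactly, as a word.

\begin{lemma}\label{lem:convert}
Every EFG $G$ has a forest game of size $n$, given by a light computation, such that a pair of plans with gap $\gamma$ yields a behavioral profile of $G$ with gap at most $\gamma+\eps/4$. Each probability of the profile is obtained from two coordinates of the plans.
\end{lemma}
\begin{proof}
Replace an information set with $k$ actions by a chain of $k-1$ binary nodes. At the $j$-th node the player either takes the $j$-th action or moves on, and moving on at the last node means taking the $k$-th action. By perfect recall, these nodes form a decision forest for each player. Parents are found by walking up the game tree.

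In the sequence form \cite{vonstengel}, the expected utility is $\sum_z\mathcal C(z)u(z)\,x(\sigma_z)\,y(\tau_z)$, where $\sigma_z$ and $\tau_z$ are the last sequences of the players before $z$. Compute each $\mathcal C(z)u(z)$ factor by factor, rounding down to $O(\log(N/\eps))$ bits throughout, so that the errors sum to at most $\eps/4$ over all leaves. Let $M(\sigma,\tau)$ be the sum of the rounded terms with $(\sigma_z,\tau_z)=(\sigma,\tau)$. Then $M\ge0$ and $0\le u(x,y)-x^\top My\le\eps/4$, which proves the claim on gaps.

The probability of an action is the weight of its sequence divided by the weight of the sequence leading to its information set. If the latter is zero, we use the uniform distribution.
\end{proof}

We need to round plans without leaving $X(F)$. For a behavioral strategy $b$ and a positive integer $K$, define the \emph{$K$-rounded plan} from the top down by $\xi(\emptyset)=1$ and
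\[
\xi(I1)=\frac{\lfloor K\,b(I)\,\xi(\pa(I))\rfloor}{K},\qquad \xi(I0)=\xi(\pa(I))-\xi(I1).
\]

\begin{lemma}\label{lem:round}
The $K$-rounded plan is a plan whose coordinates are multiples of $1/K$. If every tree has at most $\Lambda$ nodes, it differs from the plan of $b$ by at most $\Lambda/K$ in each coordinate.
\end{lemma}
\begin{proof}
The first claim holds by construction. The error at $I0$ or $I1$ exceeds the error at $\pa(I)$ by at most $1/K$.
\end{proof}

For a sequence $\sigma$ of player 1, let $D(\sigma)$ be the sum of row $\sigma$ of $M$. For a sequence of player 2, let it be the sum of the corresponding column. The next lemma is the reason why our iteration counts do not depend on the size of the game.

\begin{lemma}\label{lem:weights}
In a forest game of order $\Lambda$, for either player and any plan $x$ of that player,
\[
\sum_\sigma D(\sigma)x(\sigma)\le2\Lambda\qquad\text{and}\qquad\sum_\sigma D(\sigma)\le4\Lambda^2,
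\]
where the sums run over that player's sequences.
\end{lemma}
\begin{proof}
A tree has at most $2\Lambda$ nonempty sequences. For each of them choose a pure plan of the tree that plays it, and average these plans. Doing so in all trees gives plans $x^\circ$ and $y^\circ$ with all coordinates at least $1/(2\Lambda)$. For player 1, we get $\sum_\sigma D(\sigma)x(\sigma)\le2\Lambda\,x^\top My^\circ\le2\Lambda$. The second inequality follows by taking $x=x^\circ$. Player 2 is symmetric.
\end{proof}

\section{Iterative Algorithms for Solving EFGs}

We state the two iterative schemes in the form in which we use them. The proofs are standard, but we include them because we must account for rounding.

\subsection{Counterfactual Regret}

Let $F$ be a decision forest and $g$ a vector of utilities indexed by its sequences. Let $\Tr$ be a set of nodes with probabilities $b(I)$ for $I\in\Tr$. Define values from the bottom up by
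\begin{equation}\label{eq:values}
\begin{gathered}
v(\sigma)=g(\sigma)+\sum_{I:\,\pa(I)=\sigma}v(I),\\
v(I)=\begin{cases}(1-b(I))\,v(I0)+b(I)\,v(I1),&I\in\Tr,\\ \max\{v(I0),v(I1)\},&I\notin\Tr.\end{cases}
\end{gathered}
\end{equation}
By backward induction, $v(\emptyset)$ is the largest value of $g^\top x$ over the plans of strategies that follow $b$ on $\Tr$.

\begin{lemma}\label{lem:cfr}
For every $x\in X(F)$,
\[
g^\top x-v(\emptyset)\le\sum_{I\in\Tr}\ \sum_{a\in\{0,1\}}x(Ia)\,\big(a-b(I)\big)\big(v(I1)-v(I0)\big).
\]
\end{lemma}
\begin{proof}
Substitute $g(\sigma)=v(\sigma)-\sum_{\pa(I)=\sigma}v(I)$ and use $x(\pa(I))=x(I0)+x(I1)$. This gives
\[
g^\top x=v(\emptyset)+\sum_I\sum_ax(Ia)\big(v(Ia)-v(I)\big).
\]
The terms with $I\notin\Tr$ are nonpositive. For $I\in\Tr$ we have $v(Ia)-v(I)=(a-b(I))(v(I1)-v(I0))$.
\end{proof}

\subsection{The Extragradient Method}

Fix a forest game and let $Z=X(F_1)\times X(F_2)$. For vectors indexed by the sequences of both players, put
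\[
\langle z,w\rangle=\sum_\sigma D(\sigma)z(\sigma)w(\sigma),\qquad\|z\|^2=\langle z,z\rangle.
\]
This may be only a seminorm, which is enough. For $z=(x,y)\in Z$, let $H(z)$ be the vector $(-My,M^\top x)$ divided coordinatewise by $D$, with $0/0=0$. Its coordinates lie in $[-1,1]$.

We call $z'\in Z$ an \emph{$e$-step} from $z$ along $h$ if
\[
\langle z-h-z',\,w-z'\rangle\le e\qquad\text{for all }w\in Z.
\]
For $j\ge1$, let $j^-$ be the largest even number smaller than $j$.

\begin{lemma}\label{lem:eg}
Let the game have order $\lambda$, and let $z^0,\dots,z^{2S}\in Z$. Suppose that each $z^j$ with $j\ge1$ is an $e$-step from $z^{j^-}$ along $H(z^{j-1})$. Then the average of $z^1,z^3,\dots,z^{2S-1}$ has gap at most $4\lambda/S+2e$.
\end{lemma}
\begin{proof}
Since $M\ge0$, the Cauchy--Schwarz inequality gives, for all real vectors $p$ and $q$,
\[
|p^\top Mq|\le\Big(\sum_{\sigma,\tau}M(\sigma,\tau)p(\sigma)^2\Big)^{1/2}\Big(\sum_{\sigma,\tau}M(\sigma,\tau)q(\tau)^2\Big)^{1/2}=\|p\|\,\|q\|.
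\]
Applying this to the two parts of $H$ shows that $\langle H(z)-H(z'),r\rangle\le\|z-z'\|\,\|r\|$ for every vector $r$.

Fix $w=(x,y)\in Z$, and write $z,z',z''$ for $z^{2t},z^{2t+1},z^{2t+2}$. The step defining $z''$, the step defining $z'$ and the last inequality give, respectively,
\begin{align*}
\langle H(z'),z''-w\rangle&\le\tfrac12\|z-w\|^2-\tfrac12\|z''-w\|^2-\tfrac12\|z-z''\|^2+e,\\
\langle H(z),z'-z''\rangle&\le\tfrac12\|z-z''\|^2-\tfrac12\|z-z'\|^2-\tfrac12\|z'-z''\|^2+e,\\
\langle H(z')-H(z),z'-z''\rangle&\le\tfrac12\|z-z'\|^2+\tfrac12\|z'-z''\|^2.
\end{align*}
Their sum is
\[
\langle H(z'),z'-w\rangle\le\tfrac12\|z-w\|^2-\tfrac12\|z''-w\|^2+2e.
\]
For $z'=(x',y')$, the left side equals $x^\top My'-x'^\top My$. We average over $t$ and maximize over $w$. Finally, $(z^0(\sigma)-w(\sigma))^2\le z^0(\sigma)+w(\sigma)$, so Lemma~\ref{lem:weights} gives $\|z^0-w\|^2\le8\lambda$.
\end{proof}

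\section{Algorithms for Solving EFGs in Sublinear Memory}

In this section we prove Theorem~\ref{thm:main}. Section~\ref{sec:trunk} constructs the trunk. Section~\ref{sec:tcfr} presents Trunk CFR, which reduces a forest game to games of smaller order. Section~\ref{sec:reg} presents Recomputed Extragradient, which solves games of small order. Section~\ref{sec:combine} combines them.

\subsection{The Trunk}\label{sec:trunk}

The natural trunk consists of the nodes with at least $\lambda$ nodes in their subtrees. It is too large if the forest has long paths, so we first change the order in which the player makes decisions.

\begin{example}
Suppose that a player chooses between stopping and continuing at nodes $I_1,\dots,I_r$, and that continuing at all of them leads to a large subtree. Every $I_j$ then has many descendants. Equivalently, the player can first decide whether to go all the way and, if not, choose where to stop. Now only the first decision has the large subtree below it.
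\end{example}

\begin{lemma}\label{lem:lift}
Let $F$ be a decision forest with $n$ nodes and let $\lambda\ge2$. There are a decision forest $F'$, a set $\Tr$ of its nodes and a nonnegative integer matrix $L$ such that:
\begin{enumerate}
\item $L\,X(F')=X(F)$;
\item each tree of $F$ is replaced by one tree with at most twice as many nodes;
\item $\Tr$ contains the ancestors of each of its nodes, and $|\Tr|\le4n/\lambda$;
\item the subtree of every node outside $\Tr$ has fewer than $\lambda$ nodes.
\end{enumerate}
If $F$ is given by a light computation, then so are $F'$, $\Tr$ and $L$.
\end{lemma}
\begin{proof}
Let $s(I)$ be the number of nodes in the subtree of $I$, and let $h(I)=\lfloor s(I)/\lambda\rfloor$. The values of $h$ at the children of $I$ sum to at most $h(I)$. Call $I$ \emph{critical} if $h(I)\ge1$ and no child of $I$ has the same value of $h$.

\emph{Number of critical nodes.} A subtree with $h(I)=0$ has no critical node. We claim that a subtree with $h(I)=h\ge1$ has at most $2h-1$. If $I$ is not critical, one child has value $h$ and the others have value $0$, so the claim follows by induction. If $I$ is critical, the count is $1$ when no child has a positive value. It is at most $1+2(h-1)-1$ when one child does, and at most $1+2h-2$ when two or more do. Summing over the roots, $F$ has at most $2n/\lambda$ critical nodes.

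\emph{Regions.} A \emph{region} is a connected component of the noncritical nodes. Let $C$ be a region with top node $I$. If $h(I)=0$, then $C$ is the whole subtree of $I$ and has fewer than $\lambda$ nodes. Otherwise, follow children with the same value of $h$ until a critical node $J$ is reached. Since $h(I)=h(J)$, we have $s(I)-s(J)<\lambda$. Every node below $I$ that is neither on this path nor below $J$ therefore has value $0$. Hence $C$ is the subtree of $I$ minus the subtree of $J$, and again $|C|<\lambda$. We call $J$ the \emph{exit} of $C$.

\emph{Rewriting.} Let $C$ be a region with exit $J$, and view it as a decision forest of its own. To \emph{force} action $a$ at a node $I$ means to delete the other sequence of $I$ with everything below it, delete $I$, and identify $Ia$ with $\pa(I)$. Let $C^1$ be obtained from $C$ by forcing all actions on the path to $J$. Let $C^0$ be obtained from $C$ by forcing, at the last node of this path, the action that does not lead to $J$.

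Give deleted sequences weight zero and identified sequences equal weight. Then for $e\in\{0,1\}$ the plans of $C^e$ are exactly the plans $r$ of $C$ with $r(\pa(J))=e$. Every pure plan of $C$ is of one of these two kinds. Hence each $r\in X(C)$ can be written as
\begin{equation}\label{eq:faces}
r=(1-\theta)r^0+\theta r^1,\qquad r^e\in X(C^e),\quad\theta=r(\pa(J)).
\end{equation}

To obtain $F'$, replace each region $C$ that has an exit by a new node $I_C$, attached to the parent sequence of the top of $C$. Attach $C^0$ below $I_C0$. Attach $C^1$ and the exit $J$ below $I_C1$. The empty sequence of $C^e$ is identified with $I_Ce$. For a nonempty sequence $\sigma$ of $C$, let $(Lx')(\sigma)$ be the sum of the weights of its versions in $C^0$ and $C^1$. On all other sequences of $F$, let $L$ be the identity.

\emph{Verification.} If $x'\in X(F')$, then $Lx'$ satisfies the flow equations inside each region by linearity. It satisfies them at an exit $J$ because $(Lx')(\pa(J))=x'(I_C1)$. Conversely, let $x\in X(F)$. On a region $C$, the plan $x$ equals the weight $\omega$ entering $C$ times some $r\in X(C)$. Decompose $r$ by \eqref{eq:faces}. Give $I_C0$ and $I_C1$ the weights $\omega(1-\theta)$ and $\omega\theta$, and use the correspondingly scaled $r^0$ and $r^1$ below them. The weight entering $J$ is unchanged, so this defines $x'\in X(F')$ with $Lx'=x$. This proves item 1.

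Each $C^e$ has at most $|C|-1$ nodes, which gives item 2. Let $\Tr$ consist of the critical nodes and the new nodes. The parent node of either kind, if there is one, is again in $\Tr$. Distinct new nodes belong to distinct exits, so item 3 follows. The subtree of any other node lies in some $C^e$ or in a region without an exit, which gives item 4.

Ancestor tests follow parent pointers, and subtree sizes are obtained by counting. Critical nodes, regions, exits and forced actions are determined by these two operations. Nodes are renumbered by counting those with smaller names. All these computations are light.
\end{proof}

\subsection{The Trunk CFR Algorithm}\label{sec:tcfr}

Trunk CFR receives a forest game of size $n$ and order $\Lambda$, a threshold $\lambda\ge2$ and an accuracy $\delta\in(0,1)$. It applies Lemma~\ref{lem:lift} to both forests and replaces $M$ by $L_1^\top ML_2$. The result is a forest game of size $2n$ and order $2\Lambda$, and the map $(L_1,L_2)$ preserves the gap of every pair of plans. We work in this game and keep the notation $M$ and $D$ for it.

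The \emph{trunk sequences} are $\emptyset$ and the sequences of the nodes in $\Tr$. Let $\xi$ be a plan for the trunk of player 1. Make the nodes outside the trunk into a decision forest by attaching all their maximal subtrees to $\emptyset$. A plan $p$ of this forest extends $\xi$ to a full plan $E_\xi p$:
\[
(E_\xi p)(\sigma)=\begin{cases}\xi(\sigma)\,p(\emptyset),&\sigma\text{ a trunk sequence},\\ \xi(\pi(\sigma))\,p(\sigma),&\text{otherwise},\end{cases}
\]
where $\pi(\sigma)$ is the last trunk sequence above $\sigma$. Define $E_\zeta$ in the same way for a trunk plan $\zeta$ of player 2.

The \emph{residual game} $\Gamma(\xi,\zeta)$ consists of these two forests and the matrix $E_\xi^\top ME_\zeta$. The matrices $E_\xi$ and $E_\zeta$ are nonnegative and map plans to plans. Hence $\Gamma(\xi,\zeta)$ is a forest game of size $2n$ and order $\lambda$.

Let $\eta$ be the largest power of two not exceeding $\delta/(192\Lambda^3)$, and let $T=K=\eta^{-2}$. For a trunk node $I$, let $W(I)$ be the sum of $D(\sigma)$ over the nonempty sequences of the tree containing $I$. Algorithm~\ref{alg:tcfr} gives the pseudocode. It stores only the arrays $b_t$ and $b_{t+1}$. Coordinates of all other vectors are computed on demand.

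\begin{algorithm}[h]
\small
\DontPrintSemicolon
$b_1(I)\gets0$ for every trunk node $I$ of both players\;
\For{$t=1,\dots,T$}{
 let $\xi_t,\zeta_t$ be the $K$-rounded trunk plans of $b_t$\;
 let $(p_t,q_t)$ be the solution of $\Gamma(\xi_t,\zeta_t)$ given by the residual solver\;
 let $x_t=E_{\xi_t}p_t$ and $y_t=E_{\zeta_t}q_t$\;
 let $v_t$ be the values \eqref{eq:values} for $b_t$, with $g=My_t$ for player 1 and $g=-M^\top x_t$ for player 2\;
 \For{every trunk node $I$}{
  $d_t(I)\gets\big(v_t(I1)-v_t(I0)\big)/W(I)$, or $0$ if $W(I)=0$\;
  $b_{t+1}(I)\gets$ a multiple of $1/K$ in $[0,1]$ within $1/K$ of $b_t(I)+\eta d_t(I)$ clipped to $[0,1]$\;
 }
}
\Return $L_1\bar x$ and $L_2\bar y$, where $\bar x=\frac1T\sum_tx_t$ and $\bar y=\frac1T\sum_ty_t$\;
\caption{Trunk CFR}
\label{alg:tcfr}
\end{algorithm}

\subsubsection{Theoretical Properties}

The error of the residual solver is passed on without being multiplied by any function of $\Lambda$. This matters because the running time of our residual solver is exponential in the inverse of its error.

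\begin{lemma}\label{lem:tcfr}
If the residual games are solved by a $\gamma$-solver, then Trunk CFR is a $(\gamma+\delta)$-solver.
\end{lemma}
\begin{proof}
Write $\Lambda'=2\Lambda$. For each player, the entries of $g$ have a common sign and satisfy $|g(\sigma)|\le D(\sigma)$. Hence $|d_t(I)|\le1$.

Fix a trunk node and $a\in\{0,1\}$, and omit $I$ from the notation. Clipping does not increase the distance to $a$, and rounding increases the squared distance by at most $2/K$. Thus
\[
(b_{t+1}-a)^2\le(b_t-a)^2-2\eta\,d_t\,(a-b_t)+\eta^2+2/K.
\]
Summing over $t$ and using $T=K=\eta^{-2}$, we get
\begin{equation}\label{eq:local}
\frac1T\sum_{t=1}^Td_t\,(a-b_t)\le2\eta.
\end{equation}

Consider player 1. Each tree has at most $\Lambda'$ nodes, so Lemma~\ref{lem:weights} gives $\sum_{I\in\Tr}W(I)\le4\Lambda'^3$. By Lemma~\ref{lem:cfr} and \eqref{eq:local}, every plan $x$ satisfies
\[
\frac1T\sum_t\big(x^\top My_t-v_t(\emptyset)\big)\le8\eta\Lambda'^3.
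\]

Let $\tilde\xi_t$ be the exact trunk plan of $b_t$. Then $v_t(\emptyset)=\max_p(E_{\tilde\xi_t}p)^\top My_t$. By Lemma~\ref{lem:round}, replacing $\tilde\xi_t$ by $\xi_t$ changes each coordinate of $E_{\tilde\xi_t}p$ by at most $\Lambda'/K$. By Lemma~\ref{lem:weights}, the payoff then changes by at most $4\Lambda'^3/K\le4\eta\Lambda'^3$. Therefore
\[
x^\top M\bar y\le\frac1T\sum_t\max_p\,(E_{\xi_t}p)^\top My_t+12\eta\Lambda'^3.
\]
The same argument for player 2 gives, for every plan $y$,
\[
-\bar x^\top My\le-\frac1T\sum_t\min_q\,x_t^\top ME_{\zeta_t}q+12\eta\Lambda'^3.
\]
Add these two inequalities. For each $t$, the maximum minus the minimum is the gap of $(p_t,q_t)$ in the residual game. Hence $\gap(\bar x,\bar y)\le\gamma+24\eta\Lambda'^3\le\gamma+\delta$.
\end{proof}

\subsubsection{Memory and Time Efficiency}

\begin{lemma}\label{lem:tcfrcost}
Apart from its queries to the residual solver, Trunk CFR answers a query in polynomial time with
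\[
O\!\left(\frac n\lambda\log\frac{2\Lambda}\delta+\lambda\ell\right)
\]
bits of memory. Each residual game is given by a light computation.
\end{lemma}
\begin{proof}
The arrays $b_t$ and $b_{t+1}$ have at most $4n/\lambda$ entries of $O(\log K)$ bits each. The position of a node in an array is its rank among the trunk nodes, so no map is stored. A coordinate of $\xi_t$ or $\zeta_t$ is computed along a path from a root. An entry of the residual matrix is a sum of polynomially many products of a constant number of words. Both computations are light.

A coordinate of $g$ is a sum over the opponent's sequences, with one query to the residual solver for each term. The value of a node outside the trunk is computed exactly by depth-first search in its subtree, using $O(\lambda)$ words.

For a trunk sequence $\sigma$, let $r(\sigma)$ be $g(\sigma)$ plus the values of its children outside the trunk. For a trunk node $I$, the value $v_t(Ia)$ is a linear combination of the numbers $r(\sigma)$ over the trunk sequences $\sigma$ at or below $Ia$. The coefficient of $r(\sigma)$ is the product of the action probabilities between $Ia$ and $\sigma$. The absolute values of these $r(\sigma)$ sum to at most $W(I)$. Thus, if we truncate each partial product to $O(\log(\Lambda K))$ bits, we obtain $d_t(I)$ within $1/(2K)$. Rounding the clipped update to the nearest multiple of $1/K$ then meets the requirement of Algorithm~\ref{alg:tcfr}.

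To return one coordinate of $L_1\bar x$ or $L_2\bar y$, we run the whole loop and accumulate only that coordinate. The result is a word because $T$ and $K$ are powers of two. All steps are deterministic, so different queries refer to the same pair of plans.
\end{proof}

\subsection{The Recomputed Extragradient Algorithm}\label{sec:reg}

Now let the game have size $n$ and order $\lambda\ge2$, and let $\delta\in(0,1)$. Let $S$ be the smallest power of two that is at least $8\lambda/\delta$.

Go through the trees of both players in order and pack them greedily into \emph{blocks} of at most
\[
B=\lambda+\lceil n/(\lambda S)\rceil
\]
nodes. Every block but the last has more than $B-\lambda$ nodes, so the number of blocks is $\mu\le\lambda S+1$. The two empty sequences, whose weights are always $1$, form an additional block $0$. Let $K$ be the smallest power of two that is at least $32\lambda^2(4\lambda+\mu+1)/\delta$. Note that $K=(\lambda/\delta)^{O(1)}$.

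Each coordinate of $H(z)$ is a sum of $\mu+1$ \emph{contributions} of the same sign, one from each block of $z$. Define $\tilde H(z)$ by rounding each contribution toward zero to a multiple of $1/K$. The coordinates of $\tilde H(z)$ lie in $[-1,1]$ and are within $(\mu+1)/K$ of those of $H(z)$.

For a tree $P$, let $\langle\cdot,\cdot\rangle_P$ be the part of the inner product that comes from its nonempty sequences, and let $W_P$ be the sum of $D$ over them. For $z\in Z$ and a vector $h$ with coordinates in $[-1,1]$, define $z'=\mathsf{Step}(z,h)$ separately on each tree. On $P$, it is the lexicographically first plan whose coordinates are multiples of $1/K$ and which satisfies
\begin{equation}\label{eq:step}
\langle z-h-z',\,w-z'\rangle_P\le\frac{4\lambda}K\,W_P\qquad\text{for all pure plans $w$ of }P.
\end{equation}

Let $z^0$ be the pair of plans that always play action $0$, and let
\[
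z^j=\mathsf{Step}\big(z^{j^-},\tilde H(z^{j-1})\big).
\]
The solution is the average of $z^1,z^3,\dots,z^{2S-1}$. Algorithm~\ref{alg:reg} computes one block of one iterate.

\begin{algorithm}[h]
\small
\DontPrintSemicolon
\SetKwProg{Fn}{function}{}{}
\Fn{$\mathsf{Block}(j,\beta)$}{
 \lIf{$j=0$}{\Return block $\beta$ of $z^0$}
 $h\gets$ the rounded contribution of block $0$ to the coordinates of block $\beta$\;
 \For{$\beta'=1,\dots,\mu$}{
  $r\gets\mathsf{Block}(j-1,\beta')$\;
  add the rounded contribution of $r$ to $h$, and discard $r$\;
 }
 $r\gets\mathsf{Block}(j^-,\beta)$\;
 \Return $\mathsf{Step}(r,h)$ on the trees of block $\beta$\;
}
\caption{Recomputed Extragradient}
\label{alg:reg}
\end{algorithm}

\subsubsection{Theoretical Properties}

\begin{lemma}\label{lem:reg}
$\mathsf{Step}$ is well defined, and Recomputed Extragradient is a $\delta$-solver.
\end{lemma}
\begin{proof}
Let $z^*$ minimize $\langle z-h-z^*,z-h-z^*\rangle_P$ over the plans of $P$. By first-order optimality, $\langle z-h-z^*,w-z^*\rangle_P\le0$ for every plan $w$. By Lemma~\ref{lem:round}, there is a plan $z'=z^*+f$ whose coordinates are multiples of $1/K$, with $|f(\sigma)|\le\min\{1,\lambda/K\}$.

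In each coordinate, $|z-h-z^*|\le2$ and $|w-z^*|\le1$. Replacing $z^*$ by $z'$ therefore changes the product of these two differences by at most $3|f|+f^2\le4\lambda/K$. Hence $z'$ satisfies \eqref{eq:step}.

Inequality \eqref{eq:step} is affine in $w$, so it holds for all plans of $P$. Replacing $\tilde H$ by $H$ adds at most $W_P(\mu+1)/K$ to its left side. By Lemma~\ref{lem:weights}, the numbers $W_P$ of both players sum to at most $8\lambda^2$. Thus $z^j$ is an $e$-step from $z^{j^-}$ along $H(z^{j-1})$, with
\[
e=\frac{8\lambda^2(4\lambda+\mu+1)}K\le\frac\delta4.
\]
Lemma~\ref{lem:eg} bounds the gap by $4\lambda/S+2e\le\delta$.
\end{proof}

\subsubsection{Memory and Time Efficiency}

\begin{lemma}\label{lem:regcost}
Recomputed Extragradient answers a query in time $(\lambda/\delta)^{O(\lambda/\delta)}$ times a polynomial, with
\[
O\!\left(\Big(\frac n\lambda+\frac{\lambda^2}\delta\Big)\log\frac\lambda\delta+\ell\right)
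\]
bits of memory.
\end{lemma}
\begin{proof}
The recursion has depth at most $2S+1$. While it waits for a recursive call, a call to $\mathsf{Block}$ keeps only $j$, $\beta$, $\beta'$ and $O(B)$ multiples of $1/K$. These take $O(B\log K)$ bits, and $SB=O(n/\lambda+\lambda^2/\delta)$.

Locating a sequence in its block and computing one coordinate of a contribution are light computations. $\mathsf{Step}$ treats one tree at a time. It enumerates at most $(K+1)^{2\lambda}$ candidates and tests \eqref{eq:step} exactly against at most $2^\lambda$ pure plans, using $O(\lambda\log K+\ell)$ bits. None of this scratch memory is held during a recursive call.

A query makes $S$ top-level calls, and each call makes at most $\mu+1$ recursive calls. The total number of calls is at most $S(\mu+2)^{2S+1}=(\lambda/\delta)^{O(\lambda/\delta)}$. The enumeration in $\mathsf{Step}$ contributes a further factor $(\lambda/\delta)^{O(\lambda)}$. The answer is a multiple of $1/(KS)$, and hence a word.
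\end{proof}

\subsection{Combining the Algorithms}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convert $G$ by Lemma~\ref{lem:convert} into a forest game of size $n$ and order $n$. Put $\delta=\eps/4$ and $\Lambda=\lambda\lceil\log n\rceil$. We use three nested solvers.
\begin{enumerate}
\item The outer solver is Trunk CFR with threshold $\Lambda$ and accuracy $\delta$. Its residual games have size $2n$ and order $\Lambda$.
\item These games are solved by Trunk CFR with threshold $\lambda$ and accuracy $\delta$. Its residual games have size $4n$ and order $\lambda$.
\item These games are solved by Recomputed Extragradient with accuracy $\delta$.
\end{enumerate}
By Lemmas~\ref{lem:tcfr} and~\ref{lem:reg}, the outer solver is a $3\delta$-solver. We output the behavioral profile of Lemma~\ref{lem:convert} one probability at a time. Its gap is at most $3\delta+\eps/4=\eps$.

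The nesting depth is constant. Hence all three kinds of games are given by light computations, and all their entries are words. At most one query to each solver is active at a time, so the memory requirements add up. By Lemmas~\ref{lem:tcfrcost} and~\ref{lem:regcost}, they are
\begin{gather*}
O\!\left(\frac n\Lambda\log\frac n\eps+\Lambda\ell\right),\qquad
O\!\left(\frac n\lambda\log\frac\Lambda\eps+\lambda\ell\right),\\
O\!\left(\Big(\frac n\lambda+\frac{\lambda^2}\eps\Big)\log\frac\lambda\eps+\ell\right).
\end{gather*}
We have $\frac n\Lambda\log\frac n\eps=O(\frac n\lambda\log\frac1\eps)$ and $\Lambda\ell=O(\lambda\ell^2)$. The sum is therefore within the stated bound.

The running times multiply. The first two solvers contribute factors polynomial in $\lambda N/\eps$, and the third contributes $(\lambda/\eps)^{O(\lambda/\eps)}N^{O(1)}$.
\end{proof}

\section{Limits of Memory Savings}

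\subsection{Strategies Stored in an Abstraction}

An abstraction, its information set map and its table of probabilities determine a strategy without any further reference to the utilities. A counting argument shows that no representation of this kind can match Corollary~\ref{cor:poly}. Let $h_2$ denote the binary entropy function.

\begin{proposition}\label{prop:explicit}
Let $\eps<\frac14$. For every $n$ there is a family of games with $n$ binary information sets, differing only in their utilities, with the following property. Any encoding of strategies that can be decoded without the utilities needs at least $(1-h_2(2\eps))\,n-1$ bits to represent a strategy with exploitability at most $\eps$ in some game of the family.
\end{proposition}
\begin{proof}
For $a\in\{0,1\}^n$, chance draws $i\in\{1,\dots,n\}$ uniformly and shows it to player 1. Player 1 names a bit and receives utility $1$ if it equals $a_i$, and $0$ otherwise.

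If a strategy has exploitability at most $\eps$, its more likely actions differ from $a$ in at most $2\eps n$ positions. One strategy therefore serves at most $2^{h_2(2\eps)n}$ of the $2^n$ games, and at least $2^{(1-h_2(2\eps))n}$ codewords are needed.
\end{proof}

\subsection{Polynomial Savings in Polynomial Time}

The best polynomial-time algorithm we know for directed reachability on $k$ vertices uses $k/2^{\Theta(\sqrt{\log k})}$ bits \cite{bbrs}. Achieving $k^{1-\Omega(1)}$ bits is open even for graphs of bounded degree.

\begin{proposition}\label{prop:reach}
Suppose that, for some constants $c\in(0,1)$ and $C\ge1$, a deterministic algorithm computes a profile with gap at most $\eps$ in time $(N/\eps)^{O(1)}$ with $O\big(n^{1-c}(\eps^{-1}\log N)^C\big)$ bits. Then, for some $c'>0$, reachability in directed graphs with $m$ vertices and edges in total can be decided in polynomial time with $O(m^{1-c'})$ bits.
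\end{proposition}

The hypothesis would hold if the time factor in Theorem~\ref{thm:main} were $(\lambda/\eps)^{O(1)}$, by taking $\lambda=\lceil n^{1/3}\rceil$.

\begin{proof}
Fix an integer $Q$. We first show how to test whether a vertex $t$ is within distance $k$ of a vertex $s$, for $1\le k\le Q$. Form the graph with vertices $(v,j)$ for $0\le j\le k$. It has an edge from $(v,j)$ to $(w,j+1)$ whenever $v=w$ or $vw$ is an edge.

Player 1 chooses an edge of this graph, and chance chooses one of its ends uniformly. Player 2 sees only that vertex and names a bit. The bit is forced to be $1$ at $(s,0)$ and $0$ at $(t,k)$. The utility is the bit if the vertex is the tail of the edge, and one minus the bit if it is the head. This game has $n=O(mQ)$.

If $y(\alpha)$ is the probability of naming $1$ at $\alpha$, the edge $\alpha\beta$ earns $(1+y(\alpha)-y(\beta))/2$. If $(t,k)$ is not reachable from $(s,0)$, the indicator of the reachable vertices holds player 1 to at most $\frac12$. Otherwise, for every $y$, some edge of a connecting path earns at least $\frac12+\frac1{2Q}$. We run the assumed algorithm with $\eps=1/(4Q)$ and distinguish the two cases by scanning the edges. Each required value of $y$ is obtained by running the algorithm again.

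The rest is the breadth-first search of \cite{bbrs}. For some $j<Q$, at most $m/Q$ vertices have distance from $s$ congruent to $j$ modulo $Q$. We try each $j$ and abandon it if the stored set exceeds $m/Q+1$ vertices. We start with the set $R$ consisting of $s$ and the vertices at distance $j$ from it. We then repeatedly add all vertices at distance exactly $Q$ from the current $R$; these form the next level of the residue class. When no vertex is added, $t$ is reachable if and only if it is within distance $Q$ of $R$.

The time is polynomial, and the memory is
\[
O\big((m/Q)\log m+(mQ)^{1-c}(Q\log m)^C\big).
\]
The choice $Q=\lceil m^{c/(2C+2)}\rceil$ proves the claim.
\end{proof}

\section{Conclusion}

When the game tree can be read repeatedly, memory linear in the number of information sets is not necessary. Every two-player zero-sum EFG with perfect recall can be solved to any fixed accuracy in polynomial time with $o(n)$ bits, up to a polylogarithmic additive term. The saving comes from a property shared by all such games: after a small fraction of each player's decisions has been fixed, the rest can be solved in a number of iterations independent of the size of the game. Abstraction alone cannot give this guarantee.

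\subsection{Future Work}

The main open question is how far below $n/\log n$ the memory can go in polynomial time at constant accuracy. Proposition~\ref{prop:reach} does not settle it, since its reduction uses a polynomially small $\eps$. Our method would benefit directly from a residual solver with fewer than $O(\lambda/\eps)$ iterations, because the iteration count is the exponent of the running time.

Trunk CFR also accepts any deterministic solver for its residual games. It would be interesting to combine it with the automatically refined abstractions of \cite{source}, and to use recomputation only where those abstractions become large.

\begin{thebibliography}{99}

\bibitem{vonstengel} B.~von Stengel, Efficient computation of behavior strategies, Games and Economic Behavior 14 (1996) 220--246.

\bibitem{cfr} M.~Zinkevich, M.~Johanson, M.~Bowling, C.~Piccione, Regret minimization in games with incomplete information, in: NIPS, 2007.

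\bibitem{bowling} M.~Bowling, N.~Burch, M.~Johanson, O.~Tammelin, Heads-up limit hold'em poker is solved, Science 347 (2015) 145--149.

\bibitem{source} J.~\v{C}erm\'{a}k, V.~Lis\'{y}, B.~Bo\v{s}ansk\'{y}, Automated construction of bounded-loss imperfect-recall abstractions in extensive-form games, arXiv:1803.05392, 2018.

\bibitem{cfrd} N.~Burch, M.~Johanson, M.~Bowling, Solving imperfect information games using decomposition, in: AAAI, 2014.

\bibitem{gilpin} A.~Gilpin, T.~Sandholm, Lossless abstraction of imperfect information games, Journal of the ACM 54 (2007).

\bibitem{lanctot} M.~Lanctot, R.~Gibson, N.~Burch, M.~Zinkevich, M.~Bowling, No-regret learning in extensive-form games with imperfect recall, in: ICML, 2012.

\bibitem{kroer} C.~Kroer, T.~Sandholm, Imperfect-recall abstractions with bounds in games, in: EC, 2016.

\bibitem{doefg} B.~Bo\v{s}ansk\'{y}, C.~Kiekintveld, V.~Lis\'{y}, M.~P\v{e}chou\v{c}ek, An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information, Journal of Artificial Intelligence Research 51 (2014) 829--866.

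\bibitem{pruning} N.~Brown, T.~Sandholm, Reduced space and faster convergence in imperfect-information games via pruning, in: ICML, 2017.

\bibitem{cfrbr} M.~Johanson, N.~Bard, N.~Burch, M.~Bowling, Finding optimal abstract strategies in extensive-form games, in: AAAI, 2012.

\bibitem{kim} J.~Kim, T.~Sandholm, Parallelizing counterfactual regret minimization, arXiv:2605.14277, 2026.

\bibitem{kovarik} V.~Kova\v{r}\'{\i}k, D.~Seitz, V.~Lis\'{y}, J.~Rudolf, S.~Sun, K.~Ha, Value functions for depth-limited solving in zero-sum imperfect-information games, arXiv:1906.06412, 2019.

\bibitem{liptonyoung} R.~J. Lipton, N.~E. Young, Simple strategies for large zero-sum games with applications to complexity theory, in: STOC, 1994.

\bibitem{feigekilian} U.~Feige, J.~Kilian, Making games short, in: STOC, 1997.

\bibitem{gutoskiwu} G.~Gutoski, X.~Wu, Parallel approximation of min-max problems, arXiv:1011.2787, 2012.

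\bibitem{hpv} J.~Hopcroft, W.~Paul, L.~Valiant, On time versus space, Journal of the ACM 24 (1977) 332--337.

\bibitem{williams} R.~Williams, Simulating time with square-root space, in: STOC, 2025.

\bibitem{gmt} H.~Gazit, G.~L. Miller, S.-H. Teng, Optimal tree contraction in the EREW model, in: Concurrent Computations, Plenum Press, 1988.

\bibitem{brent} R.~P. Brent, The parallel evaluation of general arithmetic expressions, Journal of the ACM 21 (1974) 201--206.

\bibitem{korpelevich} G.~M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12 (1976) 747--756.

\bibitem{nemirovski} A.~Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM Journal on Optimization 15 (2004) 229--251.

\bibitem{pock} T.~Pock, A.~Chambolle, Diagonal preconditioning for first order primal-dual algorithms in convex optimization, in: ICCV, 2011.

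\bibitem{bbrs} G.~Barnes, J.~F. Buss, W.~L. Ruzzo, B.~Schieber, A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity, SIAM Journal on Computing 27 (1998) 1273--1282.

\end{thebibliography}

\end{document}
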